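# Finite-Particle Stein Variational Gradient Descent under Upper Smoothness with a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) approximates a density $e^{-V}$ by $N$ interacting particles. In continuous time, its convergence needs only an upper bound on the curvature of $V$. Extending the analysis of the discrete-time particle algorithm to this upper-smooth setting was recently posed as an open problem. We solve it for Matérn kernels of order above two and for inverse multiquadric kernels in every dimension, and for general smooth translation-invariant kernels in dimension one. With a step size independent of $N$, the time-averaged squared kernel Stein discrepancy is $O(1/N)$ after $O(N)$ iterations. The potential may have kinks, and no tail condition is imposed. For dissipative targets and Matérn or Gaussian kernels, the bound holds at all horizons simultaneously and yields Wasserstein convergence. The proof rests on a condition on the decay of the kernel in frequency. The Gaussian kernel violates this condition, and for it we need a Lipschitz gradient when the dimension exceeds one.

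## 1 Introduction

SVGD (Liu and Wang, 2016) is a widely used deterministic sampler. Its theory is modelled on that of gradient descent, with the kernel Stein discrepancy (KSD) in the role of the gradient norm. Gradient descent makes the gradient small under the one-sided condition $\nabla^2V\preceq LI$, called *upper smoothness*. This condition is natural for sampling because it is preserved when densities are mixed, while a two-sided bound is not. For example, any distribution convolved with $\mathcal N(0,\sigma^2I)$ is upper smooth with $L=\sigma^{-2}$, although its score may fail to be Lipschitz.

Is upper smoothness enough for the algorithm that one actually runs, with finitely many particles and a positive step size? A recent preprint (arXiv:2612.41400, Section 3.2) lists this extension as open. The obstacle is that the entropy method for finite particles tracks their joint density. It therefore needs an update of $\mathbb R^{Nd}$ that is injective and does not contract volume too much. A small step ensures this when the Hessian is bounded, but without a lower curvature bound no step size makes the Jacobian close to the identity.

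We show that the update has both properties anyway, provided that the spectral density of the kernel satisfies a convolution inequality. For a step size $h$ independent of $N$, this gives
$$\frac1T\sum_{t<T}\mathrm{KSD}_t^2\le C\Big(\frac1{hT}+\frac1N\Big)$$
up to the horizon at which the two terms balance. We then prove a deterministic tail bound, uniform in $N$ and in time, which removes the restriction on the horizon for dissipative targets.

Section 2 reviews earlier results and Section 3 fixes notation. Section 4 introduces the Fourier-domain condition and derives a volume inequality for one update. Section 5 states the convergence theorems, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

The descent property of SVGD with infinitely many particles was developed by Liu (2017), Korba et al. (2020) and Salim et al. (2022). We reuse their Taylor expansion. Shi and Mackey (2023) obtained the first finite-particle rate, a KSD of order $(\log\log N)^{-1/2}$ for sub-Gaussian targets with Lipschitz score.

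The closest work is that of Banerjee, Balasubramanian and Ghosal (2025). They introduced the comparison of the joint law of the particles with the product target, on which we build, and they obtained the KSD rate $N^{-1/2}$. In continuous time their only curvature condition is $\sup\Delta V<\infty$. Their discrete-time theorem assumes a bounded Hessian and $|\nabla V|\lesssim V^\alpha$ with $\alpha<1/2$. It uses a step size of order $N^{-(1+\alpha)/(1-2\alpha)}$ and at least $N^2$ iterations. Their Wasserstein results are in continuous time and add a bilinear term to the kernel.

The preprint arXiv:2612.41400 drops several hypotheses of these analyses and leaves the upper-smooth finite-particle case open. Other results modify the algorithm by virtual particles (Das and Nagaraj, 2023), noise (Priser et al., 2024) or regularization (He et al., 2026).

Convolution inequalities for weights are a classical route to product estimates in function spaces (Feichtinger, 1979). Our exponential form of the entropy comparison is in the spirit of Jarzynski (1997).

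## 3 Notations

The target is a probability measure $\mu(dy)=e^{-V(y)}dy$ on $\mathbb R^d$. Throughout, $V:\mathbb R^d\to\mathbb R$ is *$L$-upper smooth* for some $L>0$, by which we mean that $V-\frac L2|\cdot|^2$ is concave. Then $V$ is locally Lipschitz and differentiable on a set $D$ of full measure, and $\nabla V$ is continuous relative to $D$ (Rockafellar, 1970, Theorem 25.5). Moreover,
$$V(y+v)\le V(y)+\nabla V(y)\cdot v+\tfrac L2|v|^2,\qquad y\in D,\ v\in\mathbb R^d.\tag{1}$$
We use the lower semicontinuous function
$$G(y)=\sup\{|\nabla V(z)|:z\in D,\ |z-y|<L^{-1/2}\}.$$

Our Fourier convention is $f(y)=\int e^{i\omega\cdot y}\hat f(\omega)\,d\omega$, so that $\widehat{fg}=\hat f*\hat g$. The kernel is $k(y-z)$, where $\hat k$ is a positive even probability density with
$$\kappa_j^2=\int|\omega|^{2j}\hat k(\omega)\,d\omega<\infty,\qquad j=1,2.$$
Jensen's inequality gives $\kappa_1^2\le\kappa_2$. The reproducing kernel Hilbert space $H$ consists of the real functions with $\|f\|^2=\int|\hat f|^2/\hat k<\infty$. By Cauchy–Schwarz, every $u\in H^d$ is $C^2$ and satisfies
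$$|u(y)|\le\|u\|,\qquad |Du(y)|_F\le\kappa_1\|u\|,\qquad|\operatorname{div}u(y)|\le\kappa_1\|u\|.\tag{2}$$

Write $Q[f]=\int f\,dQ$ and $\mathcal Tu=\operatorname{div}u-\nabla V\cdot u$. For $x=(x_1,\dots,x_N)\in D^N$, let $Q_x=\frac1N\sum_j\delta_{x_j}$ and
$$\phi_x=-\frac1N\sum_{j=1}^N\big[k(\cdot-x_j)\nabla V(x_j)+\nabla k(\cdot-x_j)\big].$$
The reproducing property gives
$$\langle u,\phi_x\rangle=Q_x[\mathcal Tu],\qquad u\in H^d.\tag{3}$$
The KSD of $Q_x$ is $S(x)=\|\phi_x\|$. By (2) and (3), $S(x)\le Q_x[|\nabla V|]+\kappa_1$.

SVGD is the iteration
$$x^{t+1}=F_h(x^t),\qquad F_h(x)_i=x_i+h\phi_x(x_i).$$
We abbreviate $Q_t=Q_{x^t}$ and $S_t=S(x^t)$.

## 4 A Fourier-domain Condition for the Particle Update

### 4.1 Motivation: The Jacobian under Negative Curvature

For smooth $V$, the Jacobian of $F_h$ is $A+\frac hN\mathbf K\mathbf P$ plus terms that do not involve $\nabla^2V$. Here $\mathbf K$ is the kernel matrix, while $A$ and $\mathbf P$ are block diagonal with blocks
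$$A_i=I+hD\phi_x(x_i),\qquad P_i=LI-\nabla^2V(x_i)\succeq0.$$
If $A$ were the identity, the determinant of this part would be at least one, however large $\mathbf P$ is. But $\mathbf K$ is nearly singular, so closeness of $A$ to the identity as a matrix does not ensure that $A^{-1}\mathbf K$ has a nonnegative symmetric part.

What we need is that multiplication by $I+hD\phi_x$ be close to the identity *as an operator on $H^d$*. This is a property of the kernel's spectrum.

### 4.2 The Condition and the Volume Inequality

**Condition (F).** There is a positive integrable function $\ell$ such that
$$\ell*\hat k\le\hat k\ \text{ a.e.},\qquad m_j^2:=\int|\omega|^{2j}\,\frac{\hat k(\omega)^2}{\ell(\omega)}\,d\omega<\infty\quad(j=1,2).$$

**Proposition 1 (admissible kernels).** For every dimension and bandwidth:

1. The Matérn kernel of order $\nu>2$ satisfies (F) with $m_j=2^{1+\nu/2}\kappa_j$.
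2. The inverse multiquadric kernel $(1+|z|^2)^{-\gamma}$ satisfies (F) for every $\gamma>0$.
3. (F) fails if $\hat k$ has finite exponential moments of all orders, as it does for the Gaussian kernel.

**Standing assumption.** One of the following holds:

- **(a)** $k$ satisfies (F);
- **(b)** $d=1$;
- **(c)** $\nabla V$ is $L$-Lipschitz.

Cases (a) and (b) impose no lower bound on the curvature. Case (c) is the usual smooth setting, which we include so that Theorem 2 covers the Gaussian kernel. In cases (b) and (c) we set $m_1=m_2=0$.

For $M>0$ define
$$\Gamma_M=Ld+\sqrt d\,(\kappa_1M+\kappa_2),\qquad h_M=\frac1{\max\{12\Gamma_M,\ 4\sqrt L(M+\kappa_1),\ 2(m_1M+m_2)\}}.$$

**Proposition 2 (Jacobian).** Suppose that $V\in C^2$, where $e^{-V}$ need not be normalized. If $Q_x[|\nabla V|]\le M$ and $0\le h\le h_M$, then
$$\det DF_h(x)\ge e^{-12h\Gamma_M}\prod_{i=1}^N\det\big(I+hD\phi_x(x_i)\big)>0.$$

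The product is the determinant that one would get by freezing the velocity field. Thus the dependence of the field on the particles costs a factor that is independent of $N$ and of the negative curvature.

**Proposition 3 (volume inequality).** Let $0<h\le h_M$, and put
$$\mathcal G_M=\{x\in D^N:Q_x[G]\le M\},\qquad\sigma(x)=\tfrac12hNS(x)^2-12h\Gamma_M.$$
For every Borel function $f\ge0$ on $\mathbb R^{Nd}$,
$$\int_{\mathcal G_M}e^{\sigma(x)}f(F_h(x))\,d\mu^{\otimes N}(x)\le\int f\,d\mu^{\otimes N}.$$

## 5 Convergence with a Fixed Step Size

Let $x^0$ have density $\rho_N$ with respect to $\mu^{\otimes N}$. For $K\ge1$, define the event
$$\mathcal E_K=\{\rho_N(x^0)\le e^{KN}\}.$$
If the initial particles are i.i.d. from $\mu_0$ and $K=\mathrm{KL}(\mu_0\|\mu)+1<\infty$, then $\mathbb P(\mathcal E_K)\to1$ by the law of large numbers.

One can also arrange $\mathbb P(\mathcal E_K)=1$. By (1), it suffices to pick $y_0\in D$ and take
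$$\mu_0=\mathcal N\big(y_0-\nabla V(y_0)/L,\ I/L\big),\qquad K\ge V(y_0)+\tfrac d2\log\tfrac L{2\pi}.\tag{4}$$

### 5.1 General Targets

**Theorem 1 (convergence under upper smoothness).** Let $M^2=8L(2K+d+4)$ and $0<h\le h_M$. Let $N,T\ge1$ satisfy $12h\Gamma_MT\le KN$. With probability at least $\mathbb P(\mathcal E_K)-(T+1)e^{-N}$, the first $T$ updates are defined and
$$\frac1T\sum_{t<T}S_t^2\le\frac{2(K+1)}{hT}+\frac{24\Gamma_M}N.$$
For $T=\lfloor KN/(12h\Gamma_M)\rfloor$, the right side is at most $120\,\Gamma_M/N$.

**Remark 1.** The constants depend on the target only through $L$, $d$ and $K$. Accuracy $\varepsilon$ in KSD is reached with $O(\varepsilon^{-2})$ particles and $O(\varepsilon^{-2})$ iterations.

### 5.2 Dissipative Targets

The entropy comparison loses a constant at each step, so at late times it no longer confines the particles. We replace it by a deterministic argument.

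**Condition (D).** There are $a,b,c,B>0$ such that, for all $y\in D$ and $z\in\mathbb R^d$,
$$\nabla V(y)\cdot y\ge a|y|^2-b,\qquad0<k(z)\le Be^{-c|z|},\qquad|\nabla k(z)|\le B(1+|z|)k(z).$$

Gaussian and Matérn kernels satisfy the last two requirements.

**Proposition 4 (uniform tails).** Assume (D), and let $\lambda_0,B_0>0$. There are $h_1,r_1,\lambda,\Lambda>0$, depending only on $V,k,\lambda_0,B_0$, with the following property. For every $N$, every $h\le h_1$ and every $x^0$ with $Q_0[e^{\lambda_0|y|}]\le B_0$, each iterate that is defined satisfies
$$Q_t[(|y|-r)_+]\le\Lambda e^{-\lambda r}\qquad\text{for all }r\ge r_1.\tag{5}$$

**Theorem 2 (all horizons).** Assume (D), and let $\mathcal E'=\mathcal E_K\cap\{Q_0[e^{\lambda_0|y|}]\le B_0\}$. There are $h_*,M>0$, depending only on $V,k,\lambda_0,B_0$, such that the following holds for every $N$ and $0<h\le h_*$. With probability at least $\mathbb P(\mathcal E')-e^{-N}$, all iterates are defined and
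$$\frac1T\sum_{t<T}S_t^2\le\frac{2(K+3)}{hT}+\frac{48\Gamma_M}N\qquad\text{for all }T\ge1.$$

**Remark 2.** As $T\to\infty$ the bound becomes independent of $h$, so it contains no discretization bias. We know of no earlier bound for unmodified SVGD with a step size independent of both $N$ and $T$ that holds at all horizons, even in case (c).

A small KSD need not imply closeness to the target (Gorham and Mackey, 2017). Along SVGD it does.

**Corollary 1 (convergence to the target).** Suppose that $V\in C^1$ and that $\hat k$ is bounded away from zero on compact sets. Draw the initial particles i.i.d. from $\mu_0$, with $K=\mathrm{KL}(\mu_0\|\mu)+1<\infty$.

1. Fix $h$ as in Theorem 1. If $N,T\to\infty$ with $12h\Gamma_MT\le KN$, then $\frac1T\sum_{t<T}d_{\rm BL}(Q_t,\mu)\to0$ in probability, where $d_{\rm BL}$ is the bounded Lipschitz distance.
2. Assume (D) and $\mu_0[e^{\lambda_0|y|}]<B_0$, and fix $h$ as in Theorem 2. If $N,T\to\infty$ in any manner, then $\frac1T\sum_{t<T}W_p(Q_t,\mu)\to0$ in probability for every $1\le p<\infty$.

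## 6 Examples

### 6.1 Special Case: Two Gaussian Components

For $\mu=\frac12\mathcal N(v,I)+\frac12\mathcal N(-v,I)$ we have $L=1$, whereas $\nabla^2V(0)=I-vv^\top$. A two-sided smoothness constant therefore grows like $|v|^2$.

With $\mu_0=\mathcal N(v,I)$ we may take $K=1$. In cases (a) and (b), the step size and the bound of Theorem 1 are then independent of $v$. This uniformity concerns stationarity in KSD. It does not assert fast transport between the modes.

### 6.2 General Case: Gaussian Mixtures in $d$ Dimensions

Let $\mu=\xi*\mathcal N(0,I)$ for an arbitrary probability measure $\xi$. The function $e^{-V(y)+|y|^2/2}$ is a mixture of exponentials of linear functions. It is therefore log-convex, and $L=1$. If $\xi$ gives mass $e^{-O(d)}$ to a ball of radius $O(\sqrt d)$ around $y_0$, then (4) allows $K\asymp d$.

Take a Matérn kernel of fixed order $\nu>2$ and bandwidth $\sqrt d$. The representation in Appendix B shows that $\kappa_j$ and $m_j$ are bounded in $d$. Theorem 1 then allows $h\asymp1/d$ and gives
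$$\frac1T\sum_{t<T}S_t^2=O\Big(\frac{d^2}T+\frac dN\Big)$$
up to $T\asymp dN$. For comparison, $N$ exact independent samples from a standard Gaussian target have $\mathbb ES^2=(d+\kappa_1^2)/N$.

## 7 Conclusion

For Matérn and inverse multiquadric kernels, upper smoothness alone lets finite-particle SVGD reach the Monte Carlo rate in KSD with a fixed step size. Under (D), one step size serves every particle number and every horizon.

Our bounds concern time averages. We also do not settle the case in which $d\ge2$, the curvature is unbounded below, and the kernel violates (F). By Proposition 1, the Gaussian kernel needs a different argument there.

## Appendix A. Lemmas 1 and 2

**Lemma 1.** We have $G(y)\le C(1+|y|)$ for some constant $C$, and $\mu[e^{G^2/(8L)}]\le e^{d+3}$.

*Proof.* For $z\in D$, exponentiating (1) and integrating over $v$ gives
$$1\ge(2\pi/L)^{d/2}\exp\big(-V(z)+|\nabla V(z)|^2/(2L)\big).$$
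Also $V(z)\le C(1+|z|^2)$ by (1). The first claim follows.

Let $g$ be the density of $\mathcal N(0,2I/L)$. Take $z\in D$ with $|z-y|<L^{-1/2}$, and put $q=\nabla V(z)$. Since $|y-z-v|^2\le2/L+2|v|^2$, inequality (1) gives
$$(e^{-V}*g)(y)\ge\Big(\frac L{4\pi}\Big)^{d/2}e^{-V(z)-1/2}\int e^{-q\cdot v-L|v|^2}dv=2^{-d}e^{-V(z)-1/2+|q|^2/(4L)}.$$
Put $\theta=G(y)/\sqrt L$, so that $V(z)\le V(y)+\theta$. Taking the supremum over $z$ and using $\theta^2/4-\theta\ge\theta^2/8-2$, we obtain
$$(e^{-V}*g)(y)\ge2^{-d}e^{-5/2}\,e^{\theta^2/8}e^{-V(y)}.$$
Integration over $y$ proves the second claim. ∎

The next lemma adapts Theorem 7 of Gorham and Mackey (2017) to our targets.

**Lemma 2.** Suppose that $V\in C^1$ and that $\hat k$ is bounded away from zero on compact sets. A tight sequence of empirical measures whose KSD tends to zero converges weakly to $\mu$.

*Proof.* Let $Q$ be a subsequential limit. If $u$ is real and $\hat u\in C_c^\infty$, then $u\in H^d$, and $\mathcal Tu$ is bounded and continuous by Lemma 1. Hence $Q[\mathcal Tu]=0$ by (3).

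By density this identity extends to Schwartz fields, and by mollification to $C_c^1$ fields. Taking $u=e^Vv$ with $v\in C_c^\infty$ gives $\int e^V\operatorname{div}v\,dQ=0$. So $e^VQ$ has zero distributional gradient and is a multiple of Lebesgue measure. Therefore $Q=\mu$. ∎

## Appendix B. Proof of Proposition 1

The claims are invariant under rescaling, so we fix the bandwidth. Let $g_t$ be the density of $\mathcal N(0,2tI)$. If $k(z)=\int_0^\infty e^{-t|z|^2}w(t)\,dt$ for a probability density $w$, then
$$\hat k=\int g_t\,w(t)\,dt,\qquad\kappa_1^2=2d\int tw(t)\,dt,\qquad\kappa_2^2=4d(d+2)\int t^2w(t)\,dt.$$
Since $g_s*g_t=g_{s+t}$, convolving two such spectral densities amounts to convolving their mixing densities.

**1.** For the Matérn kernel, $w(t)\propto t^{-\nu-1}e^{-1/(4t)}$, so $\kappa_2<\infty$ when $\nu>2$. For $s\le t/2$ we have $w(t-s)\le2^{\nu+1}w(t)$. Thus
$$(w*w)(t)=2\int_0^{t/2}w(t-s)w(s)\,ds\le2^{\nu+2}w(t).$$
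We may therefore take $\ell=2^{-\nu-2}\hat k$.

**2.** For the inverse multiquadric kernel, $w(t)\propto t^{\gamma-1}e^{-t}$. The kernel $k_1(z)=k(z/\sqrt2)$ has mixing density $w_1(t)\propto t^{\gamma-1}e^{-2t}$. Splitting the integral at $s=t/2$ gives
$$(w*w_1)(t)\propto e^{-t}\int_0^t(t-s)^{\gamma-1}s^{\gamma-1}e^{-s}ds\le Ct^{\gamma-1}e^{-t}\big(1+t^\gamma e^{-t/2}\big).$$
Hence $\hat k_1*\hat k\le C'\hat k$, and we take $\ell=\hat k_1/C'$.

The mixture formula gives $\hat k(\omega)\propto|\omega|^{\gamma-d/2}\mathsf K_{d/2-\gamma}(|\omega|)$, where $\mathsf K$ is the modified Bessel function. Also $\hat k_1(\omega)=2^{d/2}\hat k(\sqrt2\omega)$. Near zero, $\mathsf K$ is asymptotic to a multiple of a power or a logarithm, so $\hat k/\hat k_1$ is bounded there. At infinity, $\hat k^2/\hat k_1$ is at most a polynomial times $e^{-(2-\sqrt2)|\omega|}$. Thus $m_1,m_2<\infty$.

**3.** Multiply $\ell*\hat k\le\hat k$ by $e^{\theta\omega_1}$ and integrate. Cancelling the finite factor $\int e^{\theta\omega_1}\hat k$ gives $\int e^{\theta\omega_1}\ell\le1$ for every $\theta$. This is impossible for positive $\ell$. ∎

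## Appendix C. Proof of Proposition 2

Write $\phi=\phi_x$, $\Gamma=\Gamma_M$ and $A_j=I+hD\phi(x_j)$. By (2),
$$|hD\phi(x_j)|_F\le h\kappa_1(M+\kappa_1)\le h\Gamma\le\tfrac1{12}.\tag{6}$$
So $\det A_j>0$ and $\|A_j^{-1}\|\le2$. All determinants on $H^d$ below are of finite-rank perturbations of the identity.

**1. Multiplication.** In case (a), Cauchy–Schwarz gives
$$|\hat f*\hat u|^2\le(\ell*\hat k)\,\Big(\frac{|\hat f|^2}\ell*\frac{|\hat u|^2}{\hat k}\Big).$$
Dividing by $\hat k$ and integrating yields $\|fu\|^2\le\|u\|^2\int|\hat f|^2/\ell$ for $u\in H$.

Apply this to the translates of the first and second derivatives of $k$, and use Cauchy–Schwarz over the coordinates. For $u\in H^d$ we get
$$\|\nabla k(\cdot-x_j)\cdot u\|\le m_1\|u\|,\qquad\|\nabla^2k(\cdot-x_j)u\|\le m_2\|u\|.$$
Consequently the operator $\mathcal Au=u+h(D\phi)u$ on $H^d$ satisfies
$$\|\mathcal A-I\|\le h(m_1M+m_2)\le\tfrac12.$$

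**2. Factorization.** Let $J_ju=u(x_j)$ and $Ju=(J_ju)_j$, and let $A=\operatorname{diag}(A_j)$. Let $\mathcal B:\mathbb R^{Nd}\to H^d$ be the derivative of $x\mapsto\phi_x$, which exists because $\kappa_2<\infty$. Then $DF_h=A+hJ\mathcal B$, and Sylvester's identity gives
$$\det DF_h=\det A\cdot\det(I+h\mathcal BA^{-1}J).\tag{7}$$
Differentiating (3) shows that $\langle u,\mathcal Bv\rangle=\frac1N\sum_jv_j\cdot\nabla(\mathcal Tu)(x_j)$.

**3. Splitting.** Write $\nabla(\mathcal Tu)(x_j)=P_jJ_ju+E_ju$. In cases (a) and (b), take $P_j=LI-\nabla^2V(x_j)\succeq0$ and
$$E_ju=-Lu(x_j)-Du(x_j)^\top\nabla V(x_j)+\nabla\operatorname{div}u(x_j).$$
In case (c), take $P_j=0$ and replace $-Lu(x_j)$ by $-\nabla^2V(x_j)u(x_j)$.

As maps from $H^d$ to $\mathbb R^d$, the operators $u\mapsto u(y)$, $u\mapsto Du(y)^\top q$ and $u\mapsto\nabla\operatorname{div}u(y)$ have Hilbert–Schmidt norms $\sqrt d$, $\kappa_1|q|$ and $\kappa_2$, respectively. The trace norm of $E=\frac1N\sum_jE_j^*A_j^{-1}J_j$ therefore satisfies
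$$\|E\|_{\rm tr}\le\frac1N\sum_j2\sqrt d\,\big(L\sqrt d+\kappa_1|\nabla V(x_j)|+\kappa_2\big)\le2\Gamma.$$

We have $\mathcal BA^{-1}J=\frac1N\sum_jJ_j^*P_jA_j^{-1}J_j+E$. In each of the three cases, this has the form
$$\mathcal BA^{-1}J=R\mathcal A^{-1}+E,\qquad R\succeq0\text{ of finite rank},\qquad\|\mathcal A-I\|\le\tfrac12.$$

- In case (a), $J_j\mathcal A=A_jJ_j$, so $A_j^{-1}J_j=J_j\mathcal A^{-1}$. Take $R=\frac1N\sum_jJ_j^*P_jJ_j$.
- In case (b), $P_jA_j^{-1}$ is a nonnegative scalar. Take $\mathcal A=I$ and $R=\frac1N\sum_jJ_j^*P_jA_j^{-1}J_j$.
- In case (c), take $\mathcal A=I$ and $R=0$.

**4. The determinant.** We have $\langle u,\mathcal Au\rangle\ge\frac12\|u\|^2$, and hence $\langle u,\mathcal A^{-1}u\rangle\ge0$. On the range of $R$, all singular values of $I+hR^{1/2}\mathcal A^{-1}R^{1/2}$ are therefore at least one. By Sylvester's identity,
$$|\det(I+hR\mathcal A^{-1})|\ge1.$$
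The operator $\mathcal A+hR$ is also coercive with constant $\frac12$, so
$$\|(I+hR\mathcal A^{-1})^{-1}\|=\|\mathcal A(\mathcal A+hR)^{-1}\|\le3.$$

Set $Y=h(I+hR\mathcal A^{-1})^{-1}E$. Then
$$I+h\mathcal BA^{-1}J=(I+hR\mathcal A^{-1})(I+Y),\qquad\|Y\|_{\rm tr}\le6h\Gamma\le\tfrac12.$$
The moduli of the eigenvalues of $Y$ sum to at most $\|Y\|_{\rm tr}$, so
$$|\det(I+Y)|\ge1-\|Y\|_{\rm tr}\ge e^{-12h\Gamma}.$$
Together with (7), this proves the bound for $|\det DF_h|$. The bound holds on all of $[0,h_M]$ and $DF_0=I$, so the determinant is positive by continuity in $h$. ∎

## Appendix D. Proof of Proposition 3

**1. Smoothing.** Put $r=L^{-1/2}$ and $|x|_\infty=\max_i|x_i|$. Let $V_\varepsilon$ be a mollification of $V$ at radius $\varepsilon<r/4$. It is $L$-upper smooth and inherits the standing assumption. Let $F_h^\varepsilon$ and $\phi^\varepsilon$ be its update and velocity field.

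If $x\in\mathcal G_M$ and $|z-x|_\infty\le3r/4$, then $|\nabla V_\varepsilon(z_i)|\le G(x_i)$ for each $i$. Proposition 2 and (2) therefore give, for all $\theta\in[0,h]$,
$$\det DF_\theta^\varepsilon(z)>0,\qquad|F_\theta^\varepsilon(z)-z|_\infty\le h(M+\kappa_1)\le r/4.\tag{8}$$

**2. Injectivity.** Suppose that $x,x'\in\mathcal G_M$ have the same image $y$ under $F_h^\varepsilon$. By (8), both lie in $U=\{z:|z-y|_\infty<r/2\}$. Every point of $\overline U$ is within $3r/4$ of $x$, so (8) holds on $\overline U$.

In particular, $F_\theta^\varepsilon\ne y$ on $\partial U$ for all $\theta\in[0,h]$. By homotopy invariance, the Brouwer degree of $F_h^\varepsilon$ on $U$ at $y$ equals that of the identity, which is one. Every preimage in $U$ has positive Jacobian, so there is exactly one. Hence $x=x'$.

**3. Removing the smoothing.** For continuous $f\ge0$, Step 2, the area formula and Proposition 2 give
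$$e^{-12h\Gamma_M}\int_{\mathcal G_M}f(F_h^\varepsilon(x))\prod_i\det\big(I+hD\phi_x^\varepsilon(x_i)\big)\,dx\le\int f\,dx.$$
Since $\nabla V$ is continuous relative to $D$, we have $\nabla V_\varepsilon\to\nabla V$ on $D$. Thus $\phi_x^\varepsilon\to\phi_x$ in $H^d$ for $x\in D^N$. By Fatou's lemma,
$$e^{-12h\Gamma_M}\int_{\mathcal G_M}f(F_h(x))\prod_i\det A_i\,dx\le\int f\,dx,\tag{9}$$
where $A_i=I+hD\phi_x(x_i)$. Monotone convergence extends (9) to indicators of open sets. Outer regularity of Lebesgue measure extends it to Borel sets, and hence to all Borel $f\ge0$.

**4. Descent.** For $|Y|_F\le\frac12$, the logarithmic series gives $\log\det(I+Y)\ge\operatorname{tr}Y-|Y|_F^2$. The bound (6) holds on $\mathcal G_M$. Using (1), (2) and (3), we get
$$\begin{aligned}\sum_i\big[V(x_i)-V(F_h(x)_i)+\log\det A_i\big]&\ge Nh\,Q_x[\mathcal T\phi_x]-Nh^2\big(\tfrac L2+\kappa_1^2\big)S(x)^2\\&\ge\tfrac12NhS(x)^2,\end{aligned}$$
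because $Q_x[\mathcal T\phi_x]=S(x)^2$ and $h(L/2+\kappa_1^2)\le h\Gamma_M\le\frac12$. Now apply (9) to the function $f(x)\prod_ie^{-V(x_i)}$. ∎

## Appendix E. Proof of Theorem 1

**1. Iteration.** Let $\tau=\inf\{t:x^t\notin\mathcal G_M\}$. Apply Proposition 3 $t$ times, and use $\rho_N\le e^{KN}$ on $\mathcal E_K$. For every Borel $f\ge0$ this gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_K}\mathbf 1_{\{\tau\ge t\}}\exp\Big(\sum_{s<t}\sigma(x^s)\Big)f(x^t)\Big]\le e^{KN}\int f\,d\mu^{\otimes N}.\tag{10}$$
This inequality holds for every $M>0$, $h\le h_M$ and $t\ge0$.

**2. Confinement.** Since $Q_x[G]^2\le Q_x[G^2]$, Lemma 1 and Markov's inequality give
$$\mu^{\otimes N}(\mathcal G_M^c)\le e^{N(d+3)-NM^2/(8L)}=e^{-(2K+1)N}.$$
Take $f=\mathbf 1_{\mathcal G_M^c}$ in (10) and use $\sigma\ge-12h\Gamma_M$. For $t<T$,
$$\mathbb P(\mathcal E_K,\ \tau=t)\le e^{KN+12h\Gamma_Mt}\,e^{-(2K+1)N}\le e^{-N}.$$

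**3. The rate.** Taking $f=1$ in (10) gives
$$\mathbb P\Big(\mathcal E_K,\ \tau\ge T,\ \sum_{t<T}\sigma(x^t)>(K+1)N\Big)\le e^{-N}.$$
On $\mathcal E_K$, outside these $T+1$ events,
$$\tfrac12hN\sum_{t<T}S_t^2\le(K+1)N+12h\Gamma_MT.$$
This is the stated bound. For the last assertion, use $K+1\le2K$ and $T\ge KN/(24h\Gamma_M)$. ∎

## Appendix F. Proof of Proposition 4

No constant in this proof depends on $N$, $h$ or the configuration $x$. Write $Q=Q_x$ and $y'=y+h\phi_x(y)$, and assume $h\le1$.

**1. Radial motion.** Put $\Psi(y,z)=k(y-z)\nabla V(z)+\nabla k(y-z)$, so that $\phi_x(y)=-\int\Psi(y,z)\,dQ(z)$. If $|z-y|\le\eta|y|$ with $\eta\le\frac12$, then (D) and Lemma 1 give
$$\frac{\Psi(y,z)\cdot y}{k(y-z)}\ge\frac a4|y|^2-b-C\eta|y|(1+2|y|)-B(1+\eta|y|)|y|.$$
Choose $\eta$ small, and then $r_0\ge1/\eta$ large. For $|y|\ge r_0$ and $|z-y|\le\eta|y|$ we then have
$$\Psi(y,z)\cdot y\ge\tfrac a8|y|^2k(y-z),\qquad|\Psi(y,z)|\le C_1|y|\,k(y-z).$$

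Let $\phi^{\rm near}(y)$ be the contribution of these $z$ to $\phi_x(y)$, and set
$$\chi(y)=\int_{|z-y|\le\eta|y|}k(y-z)\,dQ(z)\in[0,1].$$
For $h\le h_1:=\min\{1,a/(8C_1^2)\}$,
$$|y+h\phi^{\rm near}(y)|^2\le|y|^2\big(1-\tfrac a4h\chi+C_1^2h^2\chi^2\big)\le|y|^2\big(1-\tfrac a8h\chi\big).$$

For all $y$ and $z\in D$ we also have $|\Psi(y,z)|\le C(1+|y|+|y-z|)e^{-c|y-z|}$. This implies $|\phi_x(y)|\le C(1+|y|)$. It also bounds the contribution of the remaining $z$ by $C_2e^{-c_2|y|}$, where $c_2=c\eta/2$. With $c_1=a/16$, we conclude that
$$|y'|\le(1-c_1h\chi(y))|y|+C_2he^{-c_2|y|},\qquad|y|\ge r_0.\tag{11}$$

**2. The tail function.** Choose $r_1\ge r_0+C_2$ so that $|y|\le r_0$ implies $|y'|\le r_1$. Let $r\ge r_1$.

If $|y|\le r-C_2$, then $|y'|\le r$. For the other $y$, use (11) and the inequality $(\theta|y|-r)_+\le\theta(|y|-r)_+$ for $\theta\in[0,1]$. Write $\Theta(r)=Q[(|y|-r)_+]$, and let $\Theta^+(r)$ be its value after one update. We obtain
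$$\Theta^+(r)\le\Theta(r)-c_1h\,Q[\chi(y)(|y|-r)_+]+C_3he^{-c_2r}.\tag{12}$$

**3. The inward term.** Set $\lambda=\min\{\lambda_0,c_2/3\}$ and $s=\lambda^{-1}\log8$. Partition the shell $\{r<|y|\le r+2s\}$ into $n\le C(r+2s)^d$ cells $\Sigma_l$ of diameter at most one. Let $a_l=\int_{\Sigma_l}(|y|-r)\,dQ$ and $k_0=\min_{|z|\le1}k(z)>0$.

Since $\eta r\ge1$, on $\Sigma_l$ we have $\chi\ge k_0Q(\Sigma_l)\ge k_0a_l/(2s)$. Therefore
$$Q[\chi(y)(|y|-r)_+]\ge\frac{k_0}{2s}\sum_la_l^2\ge\frac{k_0}{2sn}\Big(\sum_la_l\Big)^2.$$
For $|y|>r+2s$ we have $|y|-r\le2(|y|-r-s)$, so $\sum_la_l\ge\Theta(r)-2\Theta(r+s)$. Substituting into (12) gives, for some $c_3>0$,
$$\Theta^+(r)\le\Theta(r)-\frac{c_3h}{(r+2s)^d}\big(\Theta(r)-2\Theta(r+s)\big)_+^2+C_3he^{-c_2r}.\tag{13}$$

**4. A barrier.** Let $\beta(r)=\Lambda e^{-\lambda r}$. Since $2\lambda<c_2$, we can choose $\Lambda\ge B_0/\lambda$ so large that
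$$C_3e^{-c_2r}\le\min\Big\{\frac{\beta(r)}2,\ \frac{c_3\,\beta(r)^2}{16(r+2s)^d}\Big\}\qquad\text{for all }r\ge r_1.$$
Initially $\Theta\le\beta$, because $(|y|-r)_+\le\lambda^{-1}e^{\lambda(|y|-r)}$.

Suppose that $\Theta\le\beta$ on $[r_1,\infty)$, and fix $r\ge r_1$.

- If $\Theta(r)\le\beta(r)/2$, then (13) gives $\Theta^+(r)\le\beta(r)$.
- Otherwise, $\Theta(r+s)\le\beta(r)/8$ implies $\Theta(r)-2\Theta(r+s)\ge\beta(r)/4$. Then (13) gives $\Theta^+(r)\le\Theta(r)\le\beta(r)$.

Induction on $t$ proves (5). ∎

## Appendix G. Proof of Theorem 2

**1. Confinement.** On $\mathcal E'$, Proposition 4 gives $Q_t[|y|]\le r_1+\Lambda$ for every iterate that is defined. By Lemma 1, $Q_t[G]\le M:=C(1+r_1+\Lambda)$. Put $h_*=\min\{h_1,h_M\}$.

On $\mathcal E'$, the event $\tau=t$ can then occur only if $x^t\notin D^N$. By (10) with $f$ the indicator of this null set, that has probability zero. So $\tau=\infty$ almost surely on $\mathcal E'$.

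**2. All horizons.** Put $\delta=12h\Gamma_M$ and $T_j=\lfloor jN/\delta\rfloor$ for $j\ge1$. If the asserted bound fails at some $T$, then
$$\tfrac12hN\sum_{t<T}S_t^2>(K+3)N+2\delta T.$$
For $j=\lceil\delta T/N\rceil$ we have $T\le T_j$ and $\delta T>(j-1)N$. Hence
$$\sum_{t<T_j}\sigma(x^t)>(K+3)N+2(j-1)N-jN=(K+1+j)N.$$
By (10) with $f=1$, the probability that this happens on $\mathcal E'$ is at most $e^{-(1+j)N}$. The sum over $j\ge1$ is at most $e^{-N}$. ∎

## Appendix H. Proof of Corollary 1

**1.** Choose a continuous $\psi\ge0$ that tends to infinity and satisfies $c_\psi:=\log\mu[e^\psi]<\infty$. Applying (10) to $f(x)=e^{NQ_x[\psi]}$ shows that, for $t<T$,
$$\mathbb P\big(\mathcal E_K,\ \tau\ge t,\ Q_t[\psi]>2K+c_\psi+1\big)\le e^{-N}.$$
Here $T=O(N)$ and $\mathbb P(\mathcal E_K)\to1$. Combined with Step 2 of Appendix E, this shows that with probability tending to one, $Q_0,\dots,Q_{T-1}$ all lie in one fixed tight family.

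By Lemma 2, for each $\varepsilon>0$ there is $\eta>0$ such that, within this family, a KSD of at most $\eta$ implies $d_{\rm BL}(\cdot,\mu)\le\varepsilon$. Thus
$$d_{\rm BL}(Q_t,\mu)\le\varepsilon+2S_t^2/\eta^2.$$
Average over $t$, apply Theorem 1, and let $\varepsilon\to0$.

**2.** The law of large numbers gives $\mathbb P(\mathcal E')\to1$. The measures satisfying (5) form a tight family with uniformly bounded moments of every order. Integrating (D) along rays shows that $\mu$ also has all moments.

On this family, $W_p(\cdot,\mu)$ is therefore bounded by some $C_p$, and weak convergence implies $W_p$ convergence. As in Step 1, for each $\varepsilon>0$ there is $\eta>0$ with
$$W_p(Q_t,\mu)\le\varepsilon+C_pS_t^2/\eta^2.$$
Average over $t$, apply Theorem 2, and let $\varepsilon\to0$. ∎
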